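# Kolmogorov Widths Determine the Price of Hard Conditional Coverage in Online Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

An online conformal predictor can keep its realized miscoverages within a running budget by enlarging its sets. The smallest possible enlargement is known for a single marginal budget and i.i.d. data. We characterize it for an arbitrary finite family of budgets, including overlapping groups and rolling windows, and for independent data whose law may drift. Regard each budget as a vector in a Hilbert space. Under a quadratic condition relating coverage and size, the price is governed by a deterministic problem: choose a subspace, pay one unit per dimension, and buy for each budget a margin proportional to its distance from the subspace. Our bounds agree on every instance, up to logarithmic factors in the cost and the margins. The controller is feasible on every stream and can be run with any learned predictor. The formula yields new rates over $T$ rounds, each tight up to logarithms: $k^{2/3}T^{1/3}$ for $k$ groups in the worst case, $T^{1/3}$ for all orthants in a fixed dimension, and $T^{d/(2d+1)}$ for all halfspaces in dimension $d$.

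## 1 Introduction

A marginal coverage guarantee allows errors to concentrate on one subpopulation or in one period. Much of online conformal prediction therefore asks for coverage within groups and time windows (Bastani et al., 2022; Bhatnagar et al., 2023; Ramalingam et al., 2025). Consider a diagnostic service that returns lists of candidate conditions. An auditor may examine any age range, clinic, or combination of the two on any date, and the service must show that it missed at most a fraction $\alpha$ of those cases. Listing every condition passes all audits and is useless. *How much additional prediction-set size is necessary to pass all of them?*

Liu (2026) answers this question when the auditor examines only the whole population and the data are i.i.d. The price is $\Theta(\log T)$ at a known final time, $\Theta(T^{1/3})$ at the worst prefix in expectation, and $\Theta(\sqrt T)$ at the worst realized prefix. That paper notes that its constraint gives neither conditional nor rolling-window coverage. It lists drift and more realistic constraints as open directions.

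Three obstacles separate the marginal problem from the general one. First, the number of constraints can far exceed $T$, so adding up their individual prices is vacuous. Second, each round produces one bit, which moves all constraints containing that observation at once. Third, the constraints are one-sided, and one conservative prediction can protect many of them. A lower bound must account for every way of sharing this protection.

We show that, up to logarithms, a policy has only two useful tools. It can cancel the random fluctuation of its errors along a subspace, at about one unit of size per dimension. It must absorb what remains with a margin. Our contributions are as follows.

- **A formula for every family of constraints.** We define a deterministic design problem, a weighted form of the Kolmogorov width, and bound the price above and below by its value (Theorem 4). The lower bound applies to all policies and has no dependence on the number of constraints.
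- **A controller that tolerates estimation error.** It is feasible on every stream and uses a predictor as a black box. The predictor's coverage errors enter the cost through their squares (Theorem 2).
- **Tight rates.** We evaluate the formula for groups, geometric classes, windows, and drift (Table 1). The exponent $1/3$ is not universal, and the logarithmic terminal price can disappear.

**Table 1.** Optimal prices. Rows (a)–(f) are tight up to logarithmic factors (Theorem 5). A dash means that we make no claim.

| Constraints | Terminal | Expected prefixes |
|---|---|---|
| Marginal, i.i.d. (Liu, 2026) | $\log T$ | $T^{1/3}$ |
| (a) $k\le T$ groups, worst case | $k$ | $k^{2/3}T^{1/3}$ |
| (b) $k$ independent binary attributes | $\min\{k,\sqrt T\}$ | $\min\{(kT)^{1/3},\sqrt T\}$ |
| (c) All orthants in dimension $d$ | $T^{1/3}$ | $T^{1/3}$ |
| (d) All halfspaces in dimension $d$ | $T^{d/(2d+1)}$ | $T^{d/(2d+1)}$ |
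| (e) Marginal, and all windows with allowance $b$ | – | $T^{1/3}+T/b^2$ |
| (f) Marginal, worst-case known drift | $T^{1/3}$ | – |

## 2 Related Work

**The cost of pathwise coverage.** The closest work is Liu (2026). We take from it the notion of price, the quadratic frontier condition, the decomposition behind Theorem 1, and the argument for the retrospective criterion. For one marginal budget its bounds have no logarithmic gap and are sharper than ours. Gui et al. (2026) and Liang et al. (2026) determine the tradeoff between long-run and training-conditional coverage, also for a marginal constraint. Srinivas (2025) studies volume guarantees under marginal coverage on arbitrary and exchangeable sequences.

**Group and window coverage.** Adaptive conformal inference (Gibbs and Candès, 2021) was followed by multivalid, group-conditional, and strongly adaptive methods (Bastani et al., 2022; Ramalingam et al., 2025; Bhatnagar et al., 2023). These bound coverage error or quantile-loss regret. They do not identify the least set size compatible with a given family of constraints.

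**Balancing and widths.** Trading randomness for balance underlies the self-balancing walk (Alweiss et al., 2021) and the Gram–Schmidt walk design (Harshaw et al., 2024). Hereditary discrepancy has a Hilbert-space characterization up to logarithms (Matoušek et al., 2020), and Gaussian small-ball probabilities are tied to metric entropy (Kuelbs and Li, 1993). Our formula is in their spirit. Our weights are a regularized variant of Lewis weights (Cohen and Peng, 2015), coupled to a choice of where to issue full sets. The halfspace lower bound uses the distance-kernel idea of Alexander (1990).

**Control.** Our nominal feedback is finite-horizon linear–quadratic control (Kalman, 1960), and its martingale structure resembles re-solving in resource allocation (Jasin and Kumar, 2012). The term $T/b^2$ in row (e) parallels the power–delay law of Berry and Gallager (2002).

## 3 Notation and Problem Setup

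**Protocol.** Fix $\alpha\in(0,1)$ and $T\ge2$. Let $\mathcal C$ be a family of measurable rules $C:\mathcal X\to2^{\mathcal Y}$ that includes the full and empty rules. A measure $\mu$ gives set size, and $B=\mu(\mathcal Y)<\infty$. The *context* $Z_t$ is a fixed function of $X_t$ with values in a finite set $\mathcal Z$, such as the vector of group memberships. No general bound depends on $|\mathcal Z|$.

**Assumption 1.** The pairs $(X_t,Y_t)$ are independent, with possibly different laws. In round $t$ the policy sees $Z_t$ and chooses a mixture over $\mathcal C$, using past data and private randomness. It draws $C_t$ from the mixture, issues $C_t(X_t)$, and observes $Y_t$.

Write $E_t=\mathbf 1\{Y_t\notin C_t(X_t)\}$, and let $\mathcal H_t$ contain all observations and randomness through round $t$. On $\Omega=\{(t,z):\mathbb P(Z_t=z)>0\}$ define
$$\langle f,f'\rangle=\sum_{t=1}^T\mathbb E[f(t,Z_t)f'(t,Z_t)],\qquad \|f\|_1=\langle1,|f|\rangle .$$
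The norm $\|\cdot\|$ and the distance $\operatorname{dist}$ refer to this inner product. Within round $t$, functions on $\Omega$ are evaluated at $(t,Z_t)$ unless stated otherwise.

**Hard coverage.** A *quota* is a function $a:[T]\times\mathcal Z\to\{0,1\}$ with an allowance $b_a\ge0$. Its slack is
$$G_a=b_a+\sum_{t=1}^Ta(t,Z_t)(\alpha-E_t).$$
The truncation $a|t$ has the same allowance and vanishes after round $t$. Let $\mathcal Q$ be a family of $m$ quotas that is closed under truncation, and put $\Lambda=\log(2mT)$.

**Definition 1.** A policy is *feasible* if $G_a\ge0$ for all $a\in\mathcal Q$, on every stream and for every value of its randomness.

**Population benchmark.** Let $j_{t,z}(x)$ be the infimum of expected size, given $Z_t=z$, over mixtures whose conditional miscoverage is $x$. Mixing makes this frontier convex. It lies in $[0,B]$ and vanishes at $1$. A *plan* is a function $q:\Omega\to[0,1]$. Its cumulative size and its *margins* are
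$$J_t(q)=\sum_{u\le t}\mathbb E\,j_{u,Z_u}(q(u,Z_u)),\qquad s_a(q)=b_a+\langle a,\alpha-q\rangle .$$

**Assumption 2.** There are $\delta,c_-,c_+>0$, a plan $q^*$ with values in $[\delta,1-\delta]$, and multipliers $\nu_a\ge0$ with $s_a(q^*)\ge0$ and $\nu_as_a(q^*)=0$. With $\lambda=\sum_a\nu_aa$, at every point of $\Omega$ the function
$$\psi(x)=j(x)-j(q^*)+\lambda(x-q^*)$$
satisfies $c_-(x-q^*)^2\le\psi(x)\le c_+(x-q^*)^2$ on $[0,1]$.

The plan $q^*$ then minimizes $J_T$ among plans that meet the quotas in expectation. By the KKT conditions, the assumption holds whenever this minimizer lies in $[\delta,1-\delta]$ and $2c_-\le j_{t,z}''\le2c_+$ on $[0,1]$.

The constants $c,K>0$, and those hidden by $\lesssim$, depend only on $\alpha,B,\delta,c_\pm$, and on $d$ in geometric examples. They may change between lines. A tilde on $O$ or $\Theta$ also hides powers of $\Lambda$.

**Price.** Put
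$$\mathcal R_t=\mathbb E\sum_{u\le t}\mu(C_u(X_u))-J_t(q^*),\qquad \mathcal R_t(q)=J_t(q)-J_t(q^*).$$
Fix a set $\mathcal T\ni T$ of evaluation times at which $\sum_a\nu_as_{a|t}(q^*)=0$. The *price* is
$$\mathcal P=\inf_{\text{feasible policies}}\ \max_{t\in\mathcal T}\mathcal R_t ,$$
where policies may know the laws. The *terminal* criterion $\mathcal T=\{T\}$ is always available.

**Group models.** In a *stationary group model* the data are i.i.d. The quotas are $a_{g,t}(u,z)=\mathbf 1\{u\le t,\ z\in g\}$ with zero allowance, for $g$ in a family $\mathcal G$ of subsets of $\mathcal Z$. We take $q^*$ independent of time and $\nu$ supported on the quotas $a_{g,T}$. The *expected-prefix* criterion $\mathcal T=[T]$ is then available too.

The model is *homogeneous* if $\mathcal Z\in\mathcal G$ and all contexts share one frontier, which satisfies the quadratic bounds at $\alpha$. Then $q^*\equiv\alpha$ and $\nu$ is supported on $a_{\mathcal Z,T}$. A single context gives the model of Liu (2026).

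## 4 Algorithms and Theoretical Guarantees

### 4.1 Decomposition and the design problem

Let $p_t$ be the conditional miscoverage of the mixture chosen in round $t$. Its conditional expected size is $j(p_t)+\epsilon_t$, with $\epsilon_t\ge0$.

**Theorem 1 (Decomposition).** Under Assumptions 1–2, every policy and every plan satisfy, for $t\in\mathcal T$,
$$\mathcal R_t=\sum_a\nu_a\mathbb EG_{a|t}+\mathbb E\sum_{u\le t}\{\psi(p_u)+\epsilon_u\},\qquad 
\mathcal R_t(q)=\sum_a\nu_as_{a|t}(q)+\mathbb E\sum_{u\le t}\psi(q(u,Z_u)).$$

The proof is in Appendix A. The next definition is the central one.

**Definition 2.** A quota is *live* for a plan $q$ if $\langle a,q\rangle>0$. A *design of level $\kappa$* is a plan $q$ together with a linear space $V$ of functions on $\Omega$ such that
$$s_a(q)\ge\kappa\{1+\operatorname{dist}(a,V)\}\qquad\text{for every live }a\in\mathcal Q .$$
Its cost is $\max_{t\in\mathcal T}\mathcal R_t(q)+\dim V$. Let $\Pi(\kappa)$ be the infimum of this cost.

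The plan $q\equiv0$ has no live quotas, so $\Pi$ is finite. The smallest value of $\max_a\operatorname{dist}(a,V)$ over $\dim V\le N$ is the Kolmogorov $N$-width of $\mathcal Q$. Definition 2 lets the permitted distance vary with the margin purchased for each quota.

**Example.** For marginal quotas, step functions with $N$ steps approximate every prefix within $\sqrt{T/N}$. Initial full sets buy this margin at proportional cost. Minimizing $N+\sqrt{T/N}$ gives $T^{1/3}$.

### 4.2 Calibration algorithm

The controller requests a miscoverage level $\hat q_t$. Requests $0$ and $1$ are served by the full and empty sets. Other requests go to a *forecaster*, which may be any procedure that maps the history, $Z_t$, and the request to a mixture over $\mathcal C$.

Fix a design $(q,V)$ and put $q^\circ=(q+q^*)/2$. Vectors are indexed by its live quotas, and $v_t=(a(t,Z_t))_a$. Lemma 1, with the parameters in Appendix B, supplies scales $L_a\ge1$, a positive diagonal matrix $M$, and full-set probabilities $h:\Omega\to[0,1]$. Set $h=1$ outside $\Omega$. Define
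$$\Sigma_t=\mathbb E[(1-h)v_tv_t^\top],\qquad S_t=\sum_{u>t}\Sigma_u,$$
$$P_t=(M^{-1}+S_t)^{-1},\qquad N_t=M^{-1}P_t,\qquad \Gamma_t=N_tS_t,$$
$$\Phi_t(w)=w^\top P_tw+\frac1m\sum_a\exp\Big(\frac{\Gamma_{t,aa}}{L_a^2}\Big)\cosh\frac{(N_tw)_a}{4L_a}.$$
Write $[x]_0^1$ for $x$ clipped to $[0,1]$.

> **Algorithm 1.** Start with $w_0=y_0=0$. In round $t$:
>
> 1. If $|(N_{t-1}w_{t-1})_a|$ or $|y_{t-1,a}|$ exceeds $4\Lambda L_a$ for some $a$, stop and issue full sets in all remaining rounds.
> 2. Observe $Z_t$ and draw $I_t\sim\mathrm{Bernoulli}(1-h(t,Z_t))$. For $e\in\{0,1\}$ put
> $$w^{(e)}=w_{t-1}+I_t(e-\alpha)v_t-\mathbb E[(1-h)(q^\circ-\alpha)v_t].$$
> 3. If $I_t=0$, request $0$. Otherwise request
> $$\hat q_t=\big[\,q^\circ(t,Z_t)-v_t^\top P_{t-1}w_{t-1}-\Phi_t(w^{(1)})+\Phi_t(w^{(0)})\,\big]_0^1 .$$
> 4. Set $w_t=w^{(E_t)}$ and $y_t=y_{t-1}+(1-I_t)v_t-\mathbb E[hv_t]$.

The vector $w_t$ records the current imbalance of errors, and $N_tw_t$ predicts its final value under feedback. After precomputation, a round takes $O(m^2)$ operations.

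### 4.3 Upper bound

Measure the forecaster's error along the run by
$$\mathrm{Err}=\mathbb E\sum_t\mathbf 1\{0<\hat q_t<1\}\{(p_t-\hat q_t)^2+\epsilon_t\}.$$

**Theorem 2 (Upper bound).** Under Assumptions 1–2, for every design of level $72\Lambda/\delta$ and every forecaster, Algorithm 1 is feasible and
$$\max_{t\in\mathcal T}\mathcal R_t\ \lesssim\ \max_{t\in\mathcal T}\mathcal R_t(q)+\Lambda^2(1+\dim V)+\mathrm{Err}.$$

*Remark 1.* In a homogeneous model, the controller needs the context law but not the label law. By Theorem 1, a design's $\mathcal R_t(q)$ is within constant factors of $s_{a_{\mathcal Z,t}}(q)+\sum_{u\le t}\mathbb E(q(u,Z_u)-\alpha)^2$, so it can be chosen without knowing $j$. Suppose also that a continuously distributed score is independent of the context and that its thresholds attain the frontier. Empirical quantiles then give $\mathrm{Err}=O(\log T)$, by the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990).

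**Proof sketch.** Under linear feedback, $N_tw_t$ is a martingale whose $a$-th coordinate fluctuates on scale $L_a$. The squared feedback sums to a log-determinant, which is $\tilde O(1+\dim V)$. The correction involving $\Phi_t$ absorbs forecast errors. Appendix B gives the proof.

### 4.4 Lower bound

**Theorem 3 (Lower bound).** Under Assumptions 1–2, every feasible policy satisfies
$$\max_{t\in\mathcal T}\mathcal R_t\ \ge\ c\,\Pi(c/\log T)-1 .$$

*Remark 2.* The policy may know all laws and use its entire history. Almost-sure feasibility suffices, and the bound does not involve $m$.

**Proof sketch.** We extract a design from the policy. Its mean miscoverage gives the plan, and its expected slacks determine weights on the quotas. Noise in a direction of large weight cannot be absorbed by slack, so the policy must cancel it. A quadratic test shows that this costs a constant per direction. These directions span $V$. Appendix C gives the proof.

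### 4.5 Optimal rates

**Theorem 4 (The price).** Suppose Assumptions 1–2 hold.

(i) For every quota family,
$$c\,\Pi(c/\log T)-1\ \le\ \mathcal P\ \le\ K\Lambda^2\{1+\Pi(K\Lambda)\}.$$

(ii) In every stationary group model, with $\mathcal T=[T]$,
$$c\,\Pi(1)/\log^2T\ \le\ \mathcal P\ \le\ K\Lambda^4\,\Pi(1).$$

(iii) In the setting of (ii), the retrospective price satisfies
$$\inf_{\text{feasible}}\mathbb E\max_{1\le t\le T}\Big\{\sum_{u\le t}\mu(C_u(X_u))-J_t(q^*)\Big\}=\tilde\Theta\big(\Pi(1)+\sqrt T\big).$$

**Theorem 5 (Rates).** The entries of Table 1 give $\mathcal P$ up to $\tilde\Theta$ in the following settings.

- (a) The upper bounds hold in every stationary model with $k\le T$ groups. The lower bounds hold for a homogeneous partition into $k$ equiprobable groups.
- (b) The model is homogeneous, $Z_t$ is uniform on $\{0,1\}^k$, and the groups are $\{z_i=0\}$ and $\{z_i=1\}$.
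- (c), (d) The model is homogeneous and $Z_t$ is uniform on $\{1,\dots,n\}^d$, with $d$ fixed and $n\ge T$. The groups are all orthants (products of initial or final segments) or all halfspaces, respectively.
- (e) The model is homogeneous with one context. Every time interval is an additional quota with allowance $b\ge1$.
- (f) There is one context, and the quotas are the prefixes with zero allowance. The upper bound holds for all laws satisfying Assumptions 1–2. The lower bound holds for a linear drift in scale.

In (a) and (b), adding $\mathcal Z$ to the groups of the homogeneous models does not change feasibility.

*Remark 3.* In rows (c) and (d), the terminal and expected-prefix prices have the same polynomial order, so knowing the evaluation time no longer helps. In row (e), all windows can be protected without changing the exponent once $b\ge T^{1/3}$. The upper bound in row (f) does not depend on the number of distribution changes.

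**Proof sketch.** Theorem 4(i) combines Theorems 2 and 3. For (ii), slowing a design down by a factor $N$ multiplies margins by $N$ and distances by only $\sqrt N$. Theorem 5 follows from estimates of widths. Appendices D and E give the proofs.

## 5 Discussion

The cost of hard coverage is set by how well the constraints can be approximated by a low-dimensional space, weighted by the cost of their margins. Beyond this, their number matters only through logarithms.

**Limitations and future work.** The efficiency bounds require independent data, an interior population optimum, and quadratic frontiers. The controller uses $T$, the context laws, and, outside the homogeneous case, population plans. Its feasibility does not depend on these laws being correct. We do not give an efficient algorithm for the offline design, and we report no experiments. Learning the design online and removing the logarithmic factors remain open.

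## References

- Alexander, R. (1990). Geometric methods in the study of irregularities of distribution. *Combinatorica*.
- Alweiss, R., Liu, Y. P., and Sawhney, M. (2021). Discrepancy minimization via a self-balancing walk. *STOC*.
- Bastani, O., Gupta, V., Jung, C., Noarov, G., Ramalingam, R., and Roth, A. (2022). Practical adversarial multivalid conformal prediction. *NeurIPS*.
- Berry, R. and Gallager, R. (2002). Communication over fading channels with delay constraints. *IEEE Trans. Inf. Theory*.
- Bhatnagar, A., Wang, H., Xiong, C., and Bai, Y. (2023). Improved online conformal prediction via strongly adaptive online learning. *ICML*.
- Cohen, M. B. and Peng, R. (2015). $\ell_p$ row sampling by Lewis weights. *STOC*.
- Gibbs, I. and Candès, E. (2021). Adaptive conformal inference under distribution shift. *NeurIPS*.
- Gui, Y., Barber, R. F., and Ma, C. (2026). The cost of enforcing long-run coverage: a phase transition in online conformal prediction. arXiv:2611.21542.
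- Harshaw, C., Sävje, F., Spielman, D., and Zhang, P. (2024). Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *JASA*.
- Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*.
- Jasin, S. and Kumar, S. (2012). A re-solving heuristic with bounded revenue loss for network revenue management with customer choice. *Math. Oper. Res.*
- Kalman, R. E. (1960). Contributions to the theory of optimal control. *Bol. Soc. Mat. Mexicana*.
- Kuelbs, J. and Li, W. V. (1993). Metric entropy and the small ball problem for Gaussian measures. *J. Funct. Anal.*
- Liang, J., Ren, Z., and Chen, Y. (2026). Tradeoff between long-term and training-conditional coverage in online conformal prediction. arXiv:2612.42565.
- Liu, M. (2026). The price of hard coverage constraints in online conformal prediction. arXiv:2611.22646.
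- Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*
- Matoušek, J. (1999). *Geometric Discrepancy*. Springer.
- Matoušek, J., Nikolov, A., and Talwar, K. (2020). Factorization norms and hereditary discrepancy. *IMRN*.
- Ramalingam, R., Kiyani, S., and Roth, A. (2025). The relationship between no-regret learning and online conformal prediction. arXiv:2502.10947.
- Srinivas, V. (2025). Online conformal prediction with efficiency guarantees. arXiv:2507.02496.

## A Proof of Theorem 1

The conditional expected size in round $u$ is $j(q^*)-\lambda(p_u-q^*)+\psi(p_u)+\epsilon_u$. Moreover,
$$-\mathbb E\sum_{u\le t}\lambda(p_u-q^*)=\sum_a\nu_a\{\mathbb EG_{a|t}-s_{a|t}(q^*)\},$$
and the subtracted sum vanishes for $t\in\mathcal T$. The same calculation applies to plans. ∎

Since $\psi(1)=\lambda(1-q^*)-j(q^*)$, we also have $c_-\delta^2\le\lambda\le(B+c_+)/\delta$.

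### A.1 Shared tools

From $e^x\le1+x+x^2$ on $[-1,1]$,
$$\mathbb Ee^{x}\le\exp(\mathbb Ex^2)\qquad\text{if }\mathbb Ex=0\text{ and }|x|\le1. \tag{1}$$

**Lemma 1 (Weights).** Fix at most $m$ quotas, numbers $\ell_a\ge1$, $\gamma>0$, $\theta\in(0,1]$, and a set $F\subseteq\Omega$. There are a positive diagonal matrix $M=\operatorname{diag}(M_a)$ and a function $h:\Omega\to[0,1]$, equal to $1$ on $F$, with the following properties. Put
$$L_a=\ell_a+\gamma\langle a,h\rangle,\quad \Sigma_{aa'}=\langle a,(1-h)a'\rangle,\quad \Gamma=(I+\Sigma M)^{-1}\Sigma,\quad r=\operatorname{tr}(M\Gamma).$$

(a) $\Gamma_{aa}\le L_a^2$ and $\sum_aM_aL_a^2\le r+1$.

(b) $\rho:=\sum_aM_aL_aa\le\theta$ wherever $h<1$, and $\|h\|_1\le\|\mathbf 1_F\|_1+2(r+1)/(\gamma\theta)$.

(c) Some $V$ with $\dim V\le2r$ has $\operatorname{dist}(a,V)\le\sqrt2L_a+\sqrt{\langle a,h\rangle}$ for all $a$.

(d) If $\operatorname{dist}(a,V)\le\ell_a/2$ for all $a$, then $r+1\le\frac43(1+\dim V)$.

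*Proof.* For any $(M,h)$, let $\tilde a=\sqrt{1-h}\,a$ and $\mathsf B=\sum_aM_a\,\tilde a\otimes\tilde a$. Since $\Sigma$ is the Gram matrix of the $\tilde a$,
$$\Gamma_{aa}=\langle\tilde a,(I+\mathsf B)^{-1}\tilde a\rangle,\qquad 0\le M_a\Gamma_{aa}\le1,\qquad r=\operatorname{tr}\{\mathsf B(I+\mathsf B)^{-1}\}.$$
Consider the continuous map
$$M_a\mapsto\frac{M_a\Gamma_{aa}+1/m}{L_a^2},\qquad h\mapsto\max\{\mathbf 1_F,[2\rho/\theta-1]_0^1\}.$$
It preserves the box $\prod_a[m^{-1}(\ell_a+\gamma T)^{-2},2]\times[0,1]^\Omega$, so Brouwer's theorem gives a fixed point. There $M_aL_a^2=M_a\Gamma_{aa}+1/m$, which proves (a).

If $h<1$, then $\rho<\theta$. If $h>0$ outside $F$, then $\rho>\theta/2$. Hence
$$\tfrac\theta2(\|h\|_1-\|\mathbf 1_F\|_1)\le\langle\rho,h\rangle=\sum_aM_aL_a\langle a,h\rangle\le(r+1)/\gamma,$$
which proves (b).

For (c), let $V$ be spanned by the eigenvectors of $\mathsf B$ with eigenvalue at least $1$. Then $\dim V\le2r$ and $\operatorname{dist}(\tilde a,V)^2\le2\Gamma_{aa}$. Also $\|a-\tilde a\|^2\le\langle a,h\rangle$, because $1-\sqrt{1-h}\le h$.

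For (d), put $\tilde V=\sqrt{1-h}\,V$. Compute the trace defining $r$ on $\tilde V$ and its orthogonal complement. Bounding $\mathsf B(I+\mathsf B)^{-1}$ by $I$ on the first and by $\mathsf B$ on the second gives
$$r\le\dim V+\sum_aM_a\operatorname{dist}(\tilde a,\tilde V)^2\le\dim V+(r+1)/4.\qquad∎$$

**Lemma 2.** In the setting of Lemma 1, let $0\preceq S\preceq\Sigma$. Put $P=(M^{-1}+S)^{-1}$, $N=M^{-1}P$, and $\Gamma_S=NS$. Then $0\preceq NSN^\top\preceq\Gamma_S\preceq\Gamma$. If $v=(a(t,z))_a$ and $h(t,z)<1$, then
$$v^\top Pv\le v^\top Mv\le1,\qquad |(Nv)_a|\le2L_a .$$

*Proof.* We have $\Gamma_S=M^{-1}-M^{-1}PM^{-1}$, which increases with $S$. Therefore $N=I-\Gamma_SM$ and $NSN^\top=\Gamma_S-\Gamma_SM\Gamma_S$. This proves the first claim and shows $\Gamma_SM\Gamma_S\preceq\Gamma$. Since $L_a\ge1$, we have $v^\top Mv\le\rho\le1$. Cauchy–Schwarz then gives $|(\Gamma_SMv)_a|\le\sqrt{\Gamma_{aa}}\le L_a$. ∎

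## B Proof of Theorem 2

Put $\beta=4\Lambda>5$. Apply Lemma 1 to the live quotas with
$$F=\{q=0\},\qquad \gamma=\theta=\frac{\delta}{8\beta},\qquad \ell_a=\frac3\delta\{1+\operatorname{dist}(a,V)\}.$$
All margins of a design are nonnegative, so Theorem 1 gives $\delta^2\|\mathbf 1_F\|_1\le\|q-q^*\|^2\le\mathcal R_T(q)/c_-$. By Lemma 1(b) and (d),
$$r\lesssim1+\dim V,\qquad \|h\|_1\lesssim\mathcal R_T(q)+\Lambda^2(1+\dim V). \tag{2}$$
Let $\tau\in[T]$ be the last round in which steps 2–4 run. The event $\{t\le\tau\}$ is determined before round $t$. Write $\hat w_t=N_tw_t$.

**Nominal dynamics.** Fix $t\le\tau$. Let $u=P_{t-1}w_{t-1}=M\hat w_{t-1}$ and $\tilde q_t=q^\circ-v_t^\top u$. Wherever $h<1$, step 1 and Lemma 1(b) give $|v_t^\top u|\le\beta\rho\le\delta/8$. Thus $\tilde q_t\in[0,1]$ there.

Given the current state, let $\mathbb E^\circ$ average over one round in which $Z_t$ and $I_t$ have their specified laws and the miss probability is $\tilde q_t$ when $I_t=1$. Since $P_{t-1}^{-1}=P_t^{-1}+\Sigma_t$,
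$$\mathbb E^\circ w_t=w_{t-1}-\Sigma_tu=P_t^{-1}u,\qquad \mathbb E^\circ\hat w_t=\hat w_{t-1},\qquad \operatorname{Cov}^\circ(w_t)\preceq\Sigma_t. \tag{3}$$
With $\xi_t=I_t(E_t-\alpha)v_t$, it follows that $\hat w_t-\hat w_{t-1}=N_t(\xi_t-\mathbb E^\circ\xi_t)$. Lemma 2 now gives, on every stream,
$$|\hat w_{t,a}-\hat w_{t-1,a}|\le4L_a. \tag{4}$$

**Feasibility.** A quota that is not live receives only full sets. For any quota, put $\bar s_a=s_a((1-h)q^\circ)$. If $a$ is live, then
$$\bar s_a=s_a(q^\circ)+\langle a,hq^\circ\rangle\ge\tfrac12s_a(q)+\tfrac\delta2\langle a,h\rangle\ge3\beta L_a .$$
Suppose this $a$ vanishes after a round $t\le\tau$. Row $a$ of $S_t$ is zero and $w_t=(I+S_tM)\hat w_t$, so $w_{t,a}=\hat w_{t,a}$. Summing the updates gives
$$G_a=\bar s_a-\hat w_{t,a}+\alpha y_{t,a}.$$
Step 1 and (4) imply $|\hat w_{t,a}|+|y_{t,a}|\le(2\beta+5)L_a\le3\beta L_a$. Hence
$$0\le G_a\le2\bar s_a. \tag{5}$$
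No miss occurs after $\tau$. Every quota therefore satisfies $G_a\ge G_{a|\tau}\ge0$.

**Nominal drift of the potential.** The matrix $A_t=P_t^{1/2}\Sigma_tP_t^{1/2}$ has trace at most $1$ by Lemma 2, and $P_{t-1}=P_t^{1/2}(I+A_t)^{-1}P_t^{1/2}$. Since $x\le2x/(1+x)$ on $[0,1]$, we get $P_t\Sigma_tP_t\preceq2(P_t-P_{t-1})$. Equivalently,
$$N_t\Sigma_tN_t^\top\preceq2(\Gamma_{t-1}-\Gamma_t).$$
Apply (1) to $\pm(\hat w_{t,a}-\hat w_{t-1,a})/(4L_a)$, using (3) and (4). It shows that the hyperbolic part of $\Phi_t(w_t)$ does not increase in $\mathbb E^\circ$-mean. For the quadratic part, (3) gives
$$\mathbb E^\circ[w_t^\top P_tw_t]\le u^\top P_t^{-1}u+\operatorname{tr}A_t=w_{t-1}^\top P_{t-1}w_{t-1}-u^\top\Sigma_tu+\operatorname{tr}A_t .$$
Consequently,
$$\mathbb E^\circ\Phi_t(w_t)\le\Phi_{t-1}(w_{t-1})-\mathbb E^\circ[I_t(\tilde q_t-q^\circ)^2]+\operatorname{tr}A_t. \tag{6}$$

The eigenvalues $x_i$ of $M^{1/2}\Sigma M^{1/2}$ are at most $T$ by Lemma 2, and $r=\sum_ix_i/(1+x_i)$. Using $\log(1+x)\le\frac{x}{1+x}\{1+\log(1+x)\}$,
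$$\sum_t\operatorname{tr}A_t\le2\sum_t\log\det(I+A_t)=2\log\det(I+M\Sigma)\le2r\{1+\log(1+T)\}. \tag{7}$$

**Actual drift.** Suppose $I_t=1$ and put $\Delta=\Phi_t(w^{(1)})-\Phi_t(w^{(0)})$. Changing the miss probability from $\tilde q_t$ to $p_t$ changes the conditional mean of the potential by exactly $(p_t-\tilde q_t)\Delta$. We claim
$$(p_t-\tilde q_t)\Delta\le-\tfrac12(\hat q_t-\tilde q_t)^2+\tfrac12(p_t-\hat q_t)^2. \tag{8}$$
If $0<\hat q_t<1$, then $\Delta=\tilde q_t-\hat q_t$. The left side equals $-\Delta^2+(p_t-\hat q_t)\Delta$, and (8) follows. Otherwise $p_t=\hat q_t$, and clipping gives $(\hat q_t-\tilde q_t)\Delta\le-(\hat q_t-\tilde q_t)^2$.

Sum (6) and (8) over $t\le\tau$. Since $\Phi_0(0)\le e$, (7) yields
$$\mathbb E\Phi_\tau(w_\tau)+\mathbb E\sum_{t\le\tau}I_t\{(\tilde q_t-q^\circ)^2+(\hat q_t-\tilde q_t)^2\}\lesssim1+\Lambda r+\mathrm{Err}. \tag{9}$$

**Early stopping.** If $\hat w$ triggers step 1, then $\Phi_\tau(w_\tau)\ge e^\Lambda/(2m)=T$.

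For $y$, continue its update through round $T$ and put $\sigma=\beta\gamma=\delta/8$. By (1), the processes
$$\exp\Big\{\pm\sigma y_{t,a}-\sigma^2\sum_{t'\le t}\mathbb E[(ha)(t',Z_{t'})]\Big\}$$
are supermartingales. If $|y_{t,a}|>\beta L_a$, one of them exceeds $e^{\sigma\beta\ell_a}\ge e^\Lambda$. Ville's inequality bounds the probability that this ever happens by $2me^{-\Lambda}=1/T$. Thus
$$T\,\mathbb P(\tau<T)\le1+\mathbb E\Phi_\tau(w_\tau). \tag{10}$$

**Cost.** Let $H$ be the right side of the bound in Theorem 2. The expected number of rounds with $I_t=0$ or $t>\tau$ is at most $\|h\|_1+T\mathbb P(\tau<T)$. In other rounds, write
$$p_t-q^*=(p_t-\hat q_t)+(\hat q_t-\tilde q_t)+(\tilde q_t-q^\circ)+(q^\circ-q^*).$$
Then (2), (9), and (10) give $\mathbb E\sum_t(p_t-q^*)^2\lesssim H$. Full and empty sets have $\epsilon_t\le B(p_t-q^*)^2/\delta^2$. Hence $\mathbb E\sum_t\{\psi(p_t)+\epsilon_t\}\lesssim H$.

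It remains to bound the slack term of Theorem 1. Complementary slackness gives $\sum_a\nu_ab_a=\langle\lambda,q^*-\alpha\rangle$, so $\sum_a\nu_aG_{a|t}\le2T\max\lambda$ almost surely. If $a|t$ is not live, then $\mathbb EG_{a|t}=\bar s_{a|t}$. If it is live and $\tau=T$, use (5). For $t\in\mathcal T$ we obtain
$$\sum_a\nu_a\mathbb EG_{a|t}\le2\sum_a\nu_a\bar s_{a|t}+KT\,\mathbb P(\tau<T)\le\mathcal R_t(q)+2\langle\lambda,h\rangle+KT\,\mathbb P(\tau<T)\lesssim H.\qquad∎$$

## C Proof of Theorem 3

Fix a feasible policy. Put $R=\max_{t\in\mathcal T}\mathcal R_t$ and $\mathcal E=\mathbb E\sum_t(p_t-q^*)^2$. Theorem 1 gives $\mathcal E\le R/c_-$. The mean plan $\bar q(t,z)=\mathbb E[p_t\mid Z_t=z]$ satisfies $s_a(\bar q)=\mathbb EG_a$, and $\mathcal R_t(\bar q)\le\mathcal R_t$ by Jensen's inequality.

Apply Lemma 1 to all quotas with
$$F=\emptyset,\qquad\theta=1,\qquad\gamma=32(1+\log 6T)/\delta,\qquad\ell_a=\gamma(1+\mathbb EG_a).$$
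Then $L_a=\gamma(1+\mathbb EG_a+\langle a,h\rangle)$ and $\|h\|_1\le r+1$.

**Lemma 3 (Each direction has a cost).** $r\le40\mathcal E/\delta^2+1/2$.

*Proof.* Take $S=\Sigma$ in Lemma 2, so that $r=\operatorname{tr}(P\Sigma)$. Let $\tilde v_t=\sqrt{1-h}\,v_t$ and $\eta_t=E_t-p_t$. Define the vectors
$$U=\sum_t\tilde v_t\eta_t,\qquad W=\sum_t\tilde v_t(p_t-q^*),\qquad G'=b+\sum_t(\alpha v_t-E_t\tilde v_t).$$
Their sum depends only on the contexts. Future contexts are independent of the first $t$ rounds, so the $\eta_t$ remain martingale differences after conditioning on all contexts. Therefore
$$\mathbb E[U^\top PU]=-\mathbb E[U^\top PW]-\mathbb E[U^\top PG']. \tag{11}$$

*The left side.* Put $k_t=\tilde v_t^\top P\tilde v_t\in[0,1]$, so that $\sum_t\mathbb Ek_t=r$. Considering whether $|p_t-q^*|\le\delta/2$ shows that $p_t(1-p_t)\ge\delta/4-(p_t-q^*)^2/\delta$. Hence
$$\mathbb E[U^\top PU]=\sum_t\mathbb E[k_tp_t(1-p_t)]\ge\delta r/4-\mathcal E/\delta .$$

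*The feedback term.* Given the contexts, the $\eta_t$ are orthogonal with variance at most $1/4$. Independence of the contexts gives
$$\sum_t\mathbb E(U^\top P\tilde v_t)^2\le\tfrac14\sum_{t,u}\mathbb E(\tilde v_u^\top P\tilde v_t)^2\le\tfrac14\Big\{\operatorname{tr}[(P\Sigma)^2]+\sum_t\mathbb Ek_t^2\Big\}\le r .$$
By Cauchy–Schwarz, $|\mathbb E[U^\top PW]|\le\sqrt{r\mathcal E}\le\delta r/16+4\mathcal E/\delta$.

*The slack term.* Feasibility gives $G'_a\ge G_a\ge0$. Also,
$$\mathbb EG'_a\le\mathbb EG_a+\langle a,h\rangle\le L_a/\gamma,\qquad G_a'\le b_a+T\le\mathbb EG_a+2T\le2TL_a/\gamma .$$
Let $x_a=(NU)_a/(2L_a)$. By Lemma 2, this is a sum of $(\mathcal H_t)$-martingale differences bounded by $1$. Their conditional variances sum to at most $(N\Sigma N^\top)_{aa}/(4L_a^2)\le1/4$. Thus (1) gives $\mathbb Ee^{|x_a|}\le2e^{1/4}\le3$. Since $|x|\le\log6T+e^{|x|}/(6T)$,
$$\mathbb E[|x_a|G'_a]\le(1+\log6T)L_a/\gamma=\delta L_a/32 .$$
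Now $P=MN$ and Lemma 1(a) give
$$|\mathbb E[U^\top PG']|\le\sum_a2M_aL_a\,\mathbb E[|x_a|G'_a]\le\delta(r+1)/16 .$$
Substituting the three estimates in (11) yields $\delta r/8\le5\mathcal E/\delta+\delta/16$. ∎

The next lemma supplies the additive $1$ in Definition 2. Let $F'$ be the set of $(t,z)\in\Omega$ with $\mathbb E[(p_t-q^*)^2\mid Z_t=z]\ge\delta^2/4$. Then $\|\mathbf 1_{F'}\|_1\le4\mathcal E/\delta^2$.

**Lemma 4.** Every quota either vanishes on $\Omega\setminus F'$ or satisfies
$$\mathbb EG_a+\langle a,\mathbf 1_{F'}\rangle\ge c_0:=\min\{\alpha\delta/4,(1-\alpha)/2\}.$$

*Proof.* Call round $t$ a visit if $a(t,Z_t)=1$, and let $\pi_0$ be the probability of no visit. With no visit, $G_a=b_a$. If the last visit is covered, then $G_a\ge\alpha$, since the preceding slack is nonnegative. Later visits are independent of round $t$, and $1-\bar q\ge\delta/2$ outside $F'$. Summing over the time of the last visit gives
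$$\mathbb EG_a\ge b_a\pi_0+\tfrac{\alpha\delta}2\{1-\pi_0-\langle a,\mathbf 1_{F'}\rangle\}.$$
This proves the inequality unless $\pi_0>1/2$ and $b_a<1-\alpha$. In that case, a miss at the first visit would violate a truncation of $a$. Every $(t,z)\in\Omega$ with $a(t,z)=1$ then has $\mathbb P(p_t=0\mid Z_t=z)\ge\pi_0>1/2$, and so lies in $F'$. ∎

*Proof of Theorem 3.* Take $V$ from Lemma 1(c). Since $\gamma\ge64$, it satisfies $1+\operatorname{dist}(a,V)\le2L_a$. Put $h'=\max\{h,\mathbf 1_{F'}\}$ and $q=(1-h')(\bar q+q^*)/2$. Then
$$s_a(q)\ge\tfrac\delta2\{\mathbb EG_a+\langle a,h'\rangle\}.$$
For a live quota, Lemma 4 makes the expression in braces at least $c_0$. It is therefore at least $L_a/\{\gamma(1+1/c_0)\}$. Thus $(q,V)$ is a design of level $c/\log T$.

Convexity and $0\le j\le B$ give $\mathcal R_t(q)\le\mathcal R_t/2+B\|h'\|_1$. By Lemma 3, both $\|h'\|_1$ and $\dim V$ are at most $K(1+\mathcal E)$. Hence $\Pi(c/\log T)\le K(1+R)$. ∎

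## D Proof of Theorem 4

**(i)** A forecaster that knows the laws can achieve $p_t=\hat q_t$ and $\epsilon_t\le1/T$ at interior requests. Apply Theorems 2 and 3.

**(ii)** We show that, for every integer $N\ge1$,
$$\Pi(\kappa\sqrt N/3)\le N\{\Pi(\kappa)+B\}. \tag{12}$$
Let block $i\ge0$ consist of rounds $iN+1,\dots,(i+1)N$. For a function $f$ on $\Omega$, let $f'$ equal $0$ on block $0$ and $f(i,\cdot)$ on block $i\ge1$, cut off at time $T$. This map is linear and $\|f'\|\le\sqrt N\|f\|$. Apply it to a design $(q,V)$ of level $\kappa$.

Let $t$ lie in block $i$, and suppose $a_{g,t}$ is live for $q'$. Then $i\ge1$ and $a_{g,i}$ is live for $q$. With $p_g=\mathbb P(Z_t\in g)$,
$$s_{a_{g,t}}(q')\ge\alpha iNp_g-N\langle a_{g,i},q\rangle=Ns_{a_{g,i}}(q).$$
Also $\|a_{g,t}-(a_{g,i})'\|\le\sqrt{2N}$, so
$$1+\operatorname{dist}(a_{g,t},V')\le3\sqrt N\{1+\operatorname{dist}(a_{g,i},V)\}.$$
Finally, $\dim V'\le\dim V$ and $\mathcal R_t(q')\le NB+N\max_u\mathcal R_u(q)$. This proves (12).

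Use (12) with $N\asymp\Lambda^2$ and with $N\asymp\log^2T$ in part (i). Since $\lambda>0$, every context of positive probability lies in a group. Every feasible policy and every design of level $1$ therefore has zero miscoverage in round $1$. So $\mathcal P$ and $\Pi(1)$ are at least $c_-\delta^2$, which absorbs the additive constants.

**(iii)** We follow the martingale argument of Liu (2026). Let $\widehat R_t$ be the realized excess size, and put
$$\zeta_t=\mu(C_t(X_t))+\lambda(E_t-\alpha)-J_1(q^*).$$
Its conditional mean is $D_t=\mathbb E[\psi(p_t)+\epsilon_t\mid\mathcal H_{t-1}]\ge0$. Thus
$$\widehat R_t=\sum_a\nu_aG_{a|t}+\sum_{u\le t}D_u+\mathsf Z_t,$$
where $\mathsf Z_t=\sum_{u\le t}(\zeta_u-D_u)$ is a martingale with bounded increments.

For Algorithm 1, the first sum is at most
$$2\sum_a\nu_a\bar s_{a|t}+K\,\#\{u:(u,Z_u)\in F\}+KT\mathbf 1\{\tau<T\}.$$
The middle term accounts for quotas that are not live. Appendix B bounds the expected maximum of this expression, and also $\mathbb E\sum_uD_u$, by $KH$. By (12), we can take $H=\tilde O(\Pi(1))$. Doob's inequality adds $K\sqrt T$.

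For the lower bound, $\mathbb E\max_t\widehat R_t\ge\max_t\mathcal R_t$, so it remains to obtain $\sqrt T$. Given the chosen mixture and $Z_t$, a miss makes $\zeta_t$ exceed its mean by at least $\psi(1)-\psi(p_t)-\epsilon_t$. If $\psi(p_t)+\epsilon_t\le c_-\delta^2/4$, this excess is at least $c_-\delta^2/2$, and $p_t\ge\delta/2$. Markov's inequality therefore gives $\mathbb E\mathsf Z_T^2\ge cT-K\mathcal R_T$.

Either $\mathcal R_T\gtrsim T$, and we are done, or $\mathbb E\mathsf Z_T^2\gtrsim T$. Azuma's inequality gives $\mathbb E\mathsf Z_T^4\lesssim T^2$, so in the second case Hölder's inequality gives $\mathbb E(\mathsf Z_T)_+=\frac12\mathbb E|\mathsf Z_T|\gtrsim\sqrt T$. Since $\widehat R_1\ge-B$ and $\widehat R_T\ge\mathsf Z_T$, we have $\max_t\widehat R_t\ge(\mathsf Z_T)_+-B$. The bound $\mathcal R_T\ge c_-\delta^2$ absorbs the constant. ∎

## E Proof of Theorem 5

### E.1 Tools for upper bounds

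For a function $f$ of the context, let $f_{\le t}$ equal $f$ through round $t$ and zero afterward. The *$N$-grid of $f$* is the span of the $f_{\le\lceil lT/N\rceil}$ for $1\le l\le N$. Every $f_{\le t}$ lies within $(\mathbb Ef^2)^{1/2}\sqrt{T/N}$ of it.

In a group model, let $\pi(z)=\min_{g\ni z}p_g$ and $\chi=\mathbb E[1/\pi(Z_t)]$. With $k$ groups, $\chi\le k$. For $L>0$ and $t_0\ge0$, define the *warm-up set*
$$F=\{(t,z):t\le\lceil t_0+L/\pi(z)\rceil\}.$$
Then $\|\mathbf 1_F\|_1\le1+t_0+L\chi$. If $a=a_{g,t}$ is not supported in $F$, then $\langle a,\mathbf 1_F\rangle\ge L+t_0p_g$. The plan $q^*\mathbf 1_{F^c}$ thus gives each live quota margin at least $\delta(L+t_0p_g)$, at cost at most $B\|\mathbf 1_F\|_1$. Taking $t_0=0$ shows, for both criteria and every $V$,
$$\mathcal P=\tilde O\Big(\dim V+\chi\{1+\max_a\operatorname{dist}(a,V)\}\Big). \tag{13}$$

### E.2 Tools for lower bounds

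In every row, the first round must be covered, so $\mathcal P\ge c$. Theorem 3 gives a design $(q,V)$ of level $c/\log T$ whose cost is at most a positive integer $R\lesssim\mathcal P$. A quota that is not live has $\|a\|^2\le s_a(q)/\alpha$. Hence every quota satisfies
$$\operatorname{dist}(a,V)\lesssim1+s_a(q)\log T. \tag{14}$$
In a homogeneous model, Theorem 1 gives $s_{a_{\mathcal Z,t}}(q)\le R/\lambda$ for $t\in\mathcal T$. Margins are nonnegative and add over partitions. If $g$ and its complement are groups, it follows that
$$\operatorname{dist}(a_{g,t},V)\lesssim R\log T\qquad(t\in\mathcal T). \tag{15}$$

If $f_1,\dots,f_N$ are orthogonal with norm $\varrho$ and $N\ge2\dim V$, then
$$\sum_i\operatorname{dist}(f_i,V)\ge N\varrho/2. \tag{16}$$
Indeed, each distance is at most $\varrho$, and their squares sum to at least $(N-\dim V)\varrho^2$.

Now let $f^1,\dots,f^k$ be orthogonal functions of the context with $\mathbb E(f^i)^2=\varrho^2$, and suppose $k\le R\le kT/4$. Then
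$$\frac1{kT}\sum_{i,t}\operatorname{dist}(f^i_{\le t},V)\gtrsim\varrho\sqrt{kT/R}. \tag{17}$$
To see this, put $N=\lceil2R/k\rceil$ and $w=\lfloor T/(N+1)\rfloor\ge1$. For each offset $u\in[w]$, apply (16) to the $kN$ differences $f^i_{\le u+lw}-f^i_{\le u+(l-1)w}$ with $l\in[N]$. Summing over $u$ and using the triangle inequality gives $\sum_{i,t}\operatorname{dist}(f^i_{\le t},V)\ge kNw\varrho\sqrt w/4$, which implies (17).

We may assume $T\ge4$. In each use of (17) below, the excluded case $R>kT/4$ already gives the claimed lower bound.

### E.3 The six families

**(a) Expected prefixes.** Let $N=\lceil(T/k)^{1/3}\rceil$, and let $V$ be the sum of the $N$-grids of the groups. Then
$$\operatorname{dist}(a_{g,t},V)\le\sqrt{p_gT/N}\le N+p_gT/N^2.$$
Warm-up with $L=(1+N)/\delta$ and $t_0=T/(\delta N^2)$ gives a design of level $1$ and cost $O(k^{2/3}T^{1/3})$.

For the partition, the first visit to each group must be covered. The expected number of visited groups is at least $(1-1/e)k$, so $\mathcal P\gtrsim k$ under both criteria. We may therefore take $R\ge k$. The $k$ margins at each time sum to at most $R/\lambda$. Then (14) and (17), with $\varrho=k^{-1/2}$, give $\sqrt{T/R}\lesssim R\log T/k$. This is the claimed lower bound.

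**(a) Terminal upper bound.** Let $\kappa=72\Lambda/\delta$ and $\bar t=\min\{t,T-t\}$. Put
$$\phi_z(t)=\min\{\delta\bar t/2,\ \kappa\sqrt{\bar t/\pi(z)}\},\qquad u(t,z)=\phi_z(t)-\phi_z(t-1).$$
Concavity in $\bar t$ gives $|u|\le\delta/2$ and $\|u\|^2\lesssim\kappa^2\chi\log T$. Also $\langle\lambda,u\rangle=0$, since $\phi_z(0)=\phi_z(T)=0$.

Let $F$ be the warm-up set with $t_0=0$ and $L=2(\kappa+\kappa^2/\delta)/\delta$, and take $q=(q^*-u)\mathbf 1_{F^c}$. With $x=p_g\bar t$, a live quota $a_{g,t}$ has margin at least
$$\min\{\delta x/2,\kappa\sqrt x\}+\delta L/2\ge\kappa(1+\sqrt x).$$
Its distance from $V=\operatorname{span}\{a_{g,T}:g\in\mathcal G\}$ is at most $\sqrt x$. The design costs at most $B\|\mathbf 1_F\|_1+c_+\|u\|^2+k=\tilde O(k)$.

**(b)** Here $\chi=2$. In (13), $V=\{0\}$ gives $\tilde O(\sqrt T)$. If $k\le\sqrt T$, the $\lceil(T/k^2)^{1/3}\rceil$-grids of the groups give $\tilde O((kT)^{1/3})$. The terminal bound $\tilde O(k)$ follows from (a).

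The functions $f^i=2z_i-1$ are orthonormal, and each is a difference of two group indicators. Apply (15) and (17) to $\min\{k,R\}$ of them. This gives $\sqrt{\min\{k,R\}T/R}\lesssim R\log T$, the expected-prefix lower bound. For the terminal criterion, either $R>k/2$, or (15) and (16) applied to the $f^i_{\le T}$ give $\sqrt T\lesssim R\log T$.

**(c), (d) Upper bounds.** A halfspace or orthant containing $z$ contains an orthant with corner $z$. Therefore $\pi(z)\ge\prod_i(\min\{z_i,n+1-z_i\}/n)$, and $\chi\le(2+2\log n)^d$.

For orthants, each quota is a disjoint union of at most $H=O(\log^{d+1}n)$ dyadic boxes in $[T]\times\mathcal Z$, and each point lies in at most $H$ such boxes. Let $\Psi$ map coefficient vectors to linear combinations of their indicators. Then $\operatorname{tr}(\Psi\Psi^*)\le HT$. Let $V$ be spanned by the top $N$ eigenvectors of $\Psi\Psi^*$. Each quota is the image of a vector of squared norm at most $H$, so $\operatorname{dist}(a,V)^2\le H^2T/N$. Take $N=\lceil T^{1/3}\rceil$ in (13).

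For halfspaces, we use the packing lemma (Haussler, 1995; Matoušek, 1999, Section 5.3). If a set system has $O(N^d)$ traces on every $N$ points, then it has an $\varepsilon$-cover of size $O(\varepsilon^{-2d})$ in $L^2$ of the uniform measure. Halfspaces satisfy the hypothesis, and for $d=1$ the cover is immediate.

Take covers at scales $2^{-i}$ for $0\le i\le I$, and link each element to a nearest element of the next coarser cover. Every halfspace indicator is then $f^0+\dots+f^I$ plus a remainder of $L^2$ norm at most $2^{-I}$. Here $f^i$ ranges over $O(4^{id})$ functions of $L^2$ norm at most $2^{1-i}$. Let $V$ be the sum of their $4^{I-i}$-grids. Then
$$\dim V\lesssim(I+1)4^{Id},\qquad \max_a\operatorname{dist}(a,V)\lesssim(I+1)2^{-I}\sqrt T.$$
Take $2^I\asymp T^{1/(4d+2)}$ in (13).

**(c), (d) Lower bounds.** It suffices to treat the terminal criterion. Let $\bar V$ consist of the time averages of the functions in $V$. By Jensen's inequality, $\operatorname{dist}(a_{g,T},V)^2$ is at least $T$ times the squared $L^2$ distance from $\mathbf 1_g$ to $\bar V$.

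Put $N=\lceil(4R)^{1/d}\rceil$. If $N>n$, then $R\gtrsim T$. Otherwise let $\sigma=\lfloor n/N\rfloor$. The subgrid $\{1,\dots,N\sigma\}^d$ contains at least a fraction $2^{-d}$ of $\mathcal Z$. It splits into lattices of $N^d$ points with spacing $\sigma$.

Draw a halfspace $g$ with a uniform unit normal and an offset uniform on $[-n\sqrt d,n\sqrt d]$. It separates $z$ from $z'$ with probability $c_d|z-z'|/n$. Let $u$ be a vector on one lattice with $\sum_zu_z=0$. The identity $|z|=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-x|z|^2})x^{-3/2}dx$ gives
$$\mathbb E\Big(\sum_{z\in g}u_z\Big)^2=-\frac{c_d}{2n}\sum_{z,z'}u_zu_{z'}|z-z'|=\frac cn\int_0^\infty\sum_{z,z'}u_zu_{z'}e^{-x|z-z'|^2}\frac{dx}{x^{3/2}} .$$
The Gaussian kernel is positive semidefinite. For $x\ge K/\sigma^2$, its off-diagonal row sums are at most $1/2$. The right side is therefore at least $c|u|^2/N$.

On each lattice, the zero-sum vectors orthogonal to the restrictions of $\bar V$ form a space of dimension at least $N^d/2$. Sum the last bound over an orthonormal basis of this space, and then over lattices. The mean squared $L^2$ distance from $\mathbf 1_g$ to $\bar V$ is at least $c/N$. By (15), $TR^{-1/d}\lesssim R^2\log^2T$, which proves (d).

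For (c), average $V$ over all coordinates except the first as well, and apply the case $d=1$.

**(e)** Assumption 2 holds with $q^*\equiv\alpha$ and the same multiplier as without windows. Let $\kappa=72\Lambda/\delta$ and $L=\min\{b,T^{1/3}\}$. If $L<2\kappa$, full sets cost at most $BT\lesssim\kappa^2T/L^2$. Otherwise take $q=\alpha\mathbf 1\{t>\lceil L/\alpha\rceil\}$, which gives every live quota margin at least $L$. The $\lceil16\kappa^2T/L^2\rceil$-grid of the constant function approximates every interval within $L/(2\kappa)$. This is a design of level $\kappa$ and cost $\tilde O(L+T/L^2)$.

For the lower bound, (14) and (17) with $k=1$ give $R\gtrsim T^{1/3}/\log T$. If $R\le T/2$, take $2R$ consecutive windows of length $w=\lfloor T/(2R)\rfloor$, starting in round $1$. Their margins sum to at most $2Rb+R/\lambda$. Then (14) and (16) give $\sqrt w\lesssim b\log T$, so $R\gtrsim T/(b\log T)^2$.

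**(f)** Let $\kappa=72\Lambda/\delta$ and $q=q^*\mathbf 1\{t>\lceil2\kappa T^{1/3}/\delta\rceil\}$. Together with the $\lceil T^{1/3}\rceil$-grid of the constant function, this is a design of level $\kappa$ and cost $\tilde O(T^{1/3})$.

For the lower bound, use the example of Liu (2026). If $Y=(3U+U^2)/4$ with $U$ uniform on $[0,1]$, its length frontier over all measurable sets is $j(x)=1-5x/4+x^2/4$. Let the $Y_t$ be independent copies multiplied by $1-t/(2T)$. Then $j_t=(1-t/(2T))j$, and Assumption 2 holds with $q^*\equiv\alpha$ and a multiplier of at least $|j'(\alpha)|/(2T)$ on every prefix. By Theorem 1, the average prefix margin is $O(R)$. Now (14) and (17) with $k=1$ give $\sqrt{T/R}\lesssim R\log T$. ∎
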